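# On the Limits of Symmetrized Variational Inference in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference in a wide Bayesian neural network can return the prior, whatever the data. This collapse has been attributed to the symmetries of the network, and a proposed remedy is to average the variational posterior over all permutations of the hidden neurons. We determine whether the remedy works in networks with two or more hidden layers. Symmetrization frees the predictive mean: a large class of functions can be fit at a KL cost that does not grow with the width. It does not free the variance: the uncertainty about the difference between the outputs at two inputs of equal norm cannot fall below its prior value until the cost is proportional to the width. For nonlinear odd activations and no biases above the first layer, we also prove that the optimal predictive mean stays away from the Bayesian mean for almost all targets. With two hidden layers we find the limit exactly. It is a Gaussian process with the prior covariance, whose mean solves kernel ridge regression restricted to an explicit convex cone.

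## 1 Introduction

Permuting the neurons of a hidden layer does not change the function that a network computes. The Bayesian posterior respects this symmetry, and a mean-field Gaussian approximation generally does not. Its KL penalty therefore includes a charge for choosing one ordering of the neurons, although that choice has no effect on predictions.

This charge is a natural suspect in the failure of mean-field inference at large width. Coker et al. (2022) proved that, for odd activations, the optimal mean-field predictive distribution converges to the prior. Kurle et al. (2022) attributed the collapse to invariances of the likelihood. They showed that accounting for the invariances of a linear model recovers its exact posterior, and left neural networks to future work. Gelberg et al. (2024) constructed the variational objective that accounts for all neuron permutations, and found that it improves predictions.

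To our knowledge, the wide limit of that objective has remained open. Does a deep network trained with it still ignore the data? If not, does its uncertainty contract, and are its predictions the Bayesian ones? The difficulty is that, with $L$ hidden layers of width $K$, the objective involves the entropy of a mixture of $(K!)^L$ Gaussians.

We find that **in a deep network, symmetrization lets the mean learn, but it recovers neither the Bayesian variance nor the Bayesian mean.**

**Table 1.** Results for symmetrized mean-field inference as $K\to\infty$. The activation $\phi$ is Lipschitz, and $\beta$ is the scale of the biases above the first layer.

| Question | Answer | Setting | Result |
|---|---|---|---|
| Does the variance contract? | At most in a part that depends only on input norms | $L\ge2$ | Theorem 2 |
| Can the mean fit the data? | Yes, at a cost independent of $K$ | $L\ge2$ | Theorem 3 |
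| Is the mean Bayesian? | No, for almost all targets | $L\ge2$, $\phi$ odd and nonlinear, $\beta=0$ | Theorem 7 |
| What is the limit? | Ridge regression on a cone, with the prior covariance | $L=2$, $\phi$ odd, $\beta=0$ | Theorem 8 |

### 1.1 Summary of Results

**The variance** (Section 3) is governed by a counting argument. To make the last hidden layer less random, a mean-field posterior must narrow a constant fraction of $K^2$ weights. Symmetrization refunds only $O(K\log K)$ of that cost.

**The mean** (Section 4) can be moved by planting a weak rank-one signal in each weight matrix. These signals add up along the network, but they are hard to detect once the neurons are shuffled. The symmetrized KL therefore stays bounded while the ordinary KL grows linearly in $K$.

**The remaining bias** (Section 5) arises because a mean-field posterior can cheaply shift the Gaussian input of a deep neuron but cannot cheaply narrow it. The available perturbations form a cone, described by the Lévy–Khintchine formula. The Bayesian perturbation almost never lies in it.

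## 2 Background

### 2.1 Wide Bayesian Networks

Fix $L\ge2$, a non-constant Lipschitz activation $\phi$, and $\beta\ge0$. For $x\in\mathbb R^d\setminus\{0\}$, let

$$
z^1=W^1x,\qquad z^l=K^{-1/2}W^lh^{l-1}+\beta b^l,\qquad h^l=\phi(z^l),\qquad f(x)=K^{-1/2}a^\top h^L .
$$

A first-layer bias is included by appending a constant coordinate to $x$. Under the prior $P$, all parameters $\theta$ are independent standard Gaussians. Limits are taken as $K\to\infty$, and $X$ denotes a fixed finite set of inputs.

Let $\zeta^1$ be the centered Gaussian process with kernel $x\cdot x'$. Recursively, put $k^l(x,x')=\mathbb E[\phi(\zeta^l(x))\phi(\zeta^l(x'))]$, and let $\zeta^{l+1}$ have kernel $k^l+\beta^2$. Under $P$, the output converges to the centered Gaussian process with kernel $k:=k^L$ (Neal, 1996; Matthews et al., 2018).

We observe $(x_t,y_t)_{t\le n}$ with Gaussian noise of variance $\sigma^2$. The exact posterior converges to the Gaussian process posterior (Hron et al., 2020). Writing $\mathbf k=(k(x_t,x_{t'}))_{t,t'}$, its mean is

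$$
F_{\rm B}(x)=\sum_t\alpha_tk(x,x_t),\qquad \alpha=(\mathbf k+\sigma^2I)^{-1}y .
$$

### 2.2 Mean-Field Inference

A **mean-field** posterior $Q$ is a Gaussian on $\theta$ with diagonal covariance. Ordinary variational inference minimizes the expected negative log-likelihood plus $\mathrm{KL}(Q\|P)$.

**Theorem 1 (Coker et al., 2022).** *Let $\phi$ be odd and $\beta=1$. For every fixed data set, the finite-dimensional distributions of $f$ under an optimal mean-field posterior converge to those of the prior Gaussian process.*

The failure is not one of expressiveness alone. Deep mean-field networks can approximate general predictive mean and variance functions (Foong et al., 2020), and Farquhar et al. (2020) argued that depth can substitute for posterior correlations. This points to the KL term.

### 2.3 Symmetrized Posteriors

Let $Q^\circ$ be the average of $Q$ over the group $S_K^L$ of neuron permutations. The law of $f$ is the same under $Q$ and $Q^\circ$. Define the **symmetrized KL** and the **symmetrized objective** by

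$$
D(Q)=\mathrm{KL}(Q^\circ\|P),\qquad \mathcal J_K(Q)=\frac1{2\sigma^2}\sum_t\mathbb E_Q\big(y_t-f(x_t)\big)^2+D(Q).
$$

Up to a constant, $\mathcal J_K$ is the negative of the evidence lower bound of Gelberg et al. (2024); see also Moore (2016). A sequence of mean-field posteriors $Q_K$ is **asymptotically optimal** if $\mathcal J_K(Q_K)-\inf_Q\mathcal J_K(Q)\to0$, where the infimum is over mean-field $Q$. Comparison with $Q=P$ shows that $D(Q_K)$ and $\mathbb E_{Q_K}f(x_t)^2$ are then bounded.

The same divergence appears in PAC-Bayes theory, where Dziugaite and Roy (2017) noted that averaging over network symmetries tightens their bound. Lyle et al. (2020) used the chain rule for relative entropy to express the KL lost under a map as a conditional divergence, the *symmetrization gap*. We use that decomposition for permutations and, in Appendix A.6, for added noise. For a mixture $R=\sum_{j\le N}\pi_jQ_j$ with random index $J$, it gives

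$$
\sum_j\pi_j\mathrm{KL}(Q_j\|P)=\mathrm{KL}(R\|P)+I(J;\theta)\le \mathrm{KL}(R\|P)+\log N. \tag{1}
$$

In particular, $\mathrm{KL}(Q\|P)\le D(Q)+LK\log K$.

We also use two standard facts. If $Q$ has mean vector $m$ and standard deviations $s$, then

$$
|m|^2+|s-\mathbf 1|^2\le2\,\mathrm{KL}(Q\|P). \tag{2}
$$

For any law $R$, statistic $T$ and event $E$,

$$
\mathbb E_RT\le \mathrm{KL}(R\|P)+\log\mathbb E_Pe^T,\qquad R(E)\le\frac{\mathrm{KL}(R\|P)+\log2}{\log(1/P(E))}. \tag{3}
$$

When $T$ and $E$ are permutation invariant, taking $R=Q^\circ$ bounds $\mathbb E_QT$ and $Q(E)$ in terms of $D(Q)$.

## 3 Symmetrization Does Not Reduce Variance

One part of the prior variance does not come from the last weight matrix. For independent standard Gaussians $G$ and $b$, define

$$
m_x(b)=\mathbb E_G\,\phi\Big(\sqrt{k^{L-1}(x,x)}\,G+\beta b\Big),\qquad k_0(x,x')=\mathbb E_b[m_x(b)m_{x'}(b)].
$$

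The kernel $k_0$ depends only on $|x|$ and $|x'|$. It vanishes when $\phi$ is odd and $\beta=0$. No other part of the variance can be removed cheaply.

**Theorem 2.** *Let $R_K$ be a mixture of $\exp(o(K^2))$ mean-field posteriors with $\mathrm{KL}(R_K\|P)=o(K)$. Then for all $c\in\mathbb R^X$,*

$$
\liminf_{K\to\infty}\operatorname{Var}_{R_K}\Big(\sum_xc_xf(x)\Big)\ge\sum_{x,x'}c_xc_{x'}(k-k_0)(x,x').
$$

*In particular, this holds under any mean-field $Q_K$ with $D(Q_K)=o(K)$.*

All proofs are in Appendix A.

If $|x|=|x'|$, the lower bound for $f(x)-f(x')$ is its full prior variance. The conclusion also covers growing data sets. With bounded inputs and targets, any $Q$ that does as well as the prior has $D(Q)=O(n)$, so $n=o(K)$ observations cannot reduce this variance. Under the Gaussian process posterior, repeated observations at $x$ and $x'$ drive it to zero.

The order $K$ is sharp: multiplying the standard deviations of $a$ by a small constant scales down $f$ at cost $O(K)$. The number of components allowed in Theorem 2 is large enough to cover sign-flip symmetries and ensembles as well.

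## 4 Symmetrization Frees the Mean

Let $H=L^2(\mathcal N(0,I_d))$, and let $u_x\in H$ be the first-layer feature $u_x(w)=\phi(w\cdot x)$. For $\chi\in H$, put

$$
F_\chi(x)=\gamma(x)\langle\chi,u_x\rangle,\qquad \gamma(x)=\prod_{l=2}^L\mathbb E\,\phi'(\zeta^l(x)).
$$

The factor $\gamma$ depends only on $|x|$, and it is positive for nondecreasing activations such as ReLU and tanh. Up to this factor, the functions $F_\chi$ make up the reproducing kernel Hilbert space of $k^1$.

**Theorem 3.** *For every $\chi\in H$ there are mean-field posteriors $Q_K$ under which the mean and covariance of $f$ on $X$ converge to $F_\chi$ and $k$, and*

$$
\limsup_{K\to\infty}D(Q_K)\le16^{L-1}\|\chi\|^2+2L .
$$

**Corollary 4.** *Every asymptotically optimal sequence satisfies, for every $\chi\in H$,*

$$
\limsup_{K\to\infty}\sum_t\big(y_t-\mathbb E_{Q_K}f(x_t)\big)^2\le\sum_t\big(y_t-F_\chi(x_t)\big)^2+2\sigma^2\big(16^{L-1}\|\chi\|^2+2L\big)+\sum_tk_0(x_t,x_t).
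$$

If $k_0=0$ and $y_t=F_\chi(x_t)$, the average squared error of the predictive mean is $O(1/n)$ at infinite width. In the setting of Theorem 1, the last term is present but does not depend on the targets. The collapse to zero is therefore ruled out there too, once the signal and sample are large enough.

### 4.1 Hiding a Posterior in Its Orbit

To construct $Q_K$, we give each neuron a random label and let the labels determine the law of the weights. Symmetrization forgets the order of the labels, but it retains their multiset. The following lemma bounds the cost of retaining it.

**Lemma 5.** *Let $(\lambda_j,Y_j)_{j\le K}$ be i.i.d., and let $\ell(\lambda,\cdot)$ be the density of $Y$ given $\lambda$ with respect to a probability measure $p$. Suppose that $\ell(\lambda,\cdot)\equiv1$ with probability at least $1/2$, and that*

$$
\varepsilon:=2\,\mathbb E_\lambda\!\int(\ell(\lambda,\cdot)-1)^2\,dp<1 .
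$$

*Then the mutual information between the multiset $\{\lambda_j\}$ and $(Y_j)_{j\le K}$ is at most $\log\frac1{1-\varepsilon}$.*

The proof adapts the doubly centered expansion of Han and Niles-Weed (2024) to random labels. Related likelihood ratios occur in the broken sample problem (Bai and Hsing, 2005). The lemma reduces our task to mixtures with independent labels. We treat these by the second moment method, as is done for spiked matrices (Perry et al., 2018) and sparse signals (Ingster and Suslina, 2003).

## 5 The Mean Is Not the Bayesian Mean

In this section $\phi$ is odd, $\beta=0$, and $X$ contains the training inputs.

Choose vectors $(e_x)_{x\in X}$ spanning $\mathbb R^m$ with $e_x\cdot e_{x'}=k^{L-1}(x,x')$. Let $Z\sim\mathcal N(0,I_m)$ and $\phi_x(Z)=\phi(Z\cdot e_x)$, so that $\langle\phi_x,\phi_{x'}\rangle=k(x,x')$ in $L^2(Z)$. Kernel ridge regression minimizes

$$
\mathcal J(q)=\frac1{2\sigma^2}\sum_t\big(y_t-\langle q,\phi_{x_t}\rangle\big)^2+\frac12\|q\|^2
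$$

over $q\in L^2(Z)$. Its solution is $q_{\rm B}=\sum_t\alpha_t\phi_{x_t}$, and $\langle q_{\rm B},\phi_x\rangle=F_{\rm B}(x)$.

### 5.1 The Shift Cone

The likelihood ratio for shifting $Z$ by $\tau$ is $\mathcal E_\tau=\exp(\tau\cdot Z-|\tau|^2/2)$. The **shift cone** $\mathcal C\subset L^2(Z)$ is the closed convex cone generated by $\{\mathcal E_\tau-1:\tau\in\mathbb R^m\}$.

A neuron in the last hidden layer is described by $Z$ and an independent standard Gaussian output weight, also written $a$. For $g\in L^2(a,Z)$ and $\omega\in L^2(a)$, put

$$
g[\omega](Z)=\mathbb E_a[\omega(a)g(a,Z)]-\mathbb E[\omega g].
$$

**Proposition 6.** *Let $Q_K$ be mean-field with $D(Q_K)$ bounded. Along a subsequence, there is a centered $g\in L^2(a,Z)$ such that:*

1. *$\lim D(Q_K)\ge\frac12\|g\|^2$;*
2. *$\mathbb E_{Q_K}f(x)\to\langle g,a\phi_x\rangle$ for each $x\in X$ at which $\mathbb E_{Q_K}f(x)^2$ is bounded;*
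3. *$g[\omega]\in\mathcal C$ for every nonnegative $\omega\in L^2(a)$.*

The Bayesian perturbation is $g=aq_{\rm B}$. It can satisfy the third condition only if both $q_{\rm B}$ and $-q_{\rm B}$ lie in $\mathcal C$, which forces $q_{\rm B}$ to be linear in $Z$. An optimality argument extends this obstruction to every perturbation with the same predictions.

**Theorem 7.** *Suppose that $q_{\rm B}$ is not linear in $Z$. Then, for every $L\ge2$ and every asymptotically optimal sequence,*

$$
\liminf_{K\to\infty}\ \max_{t\le n}\big|\mathbb E_{Q_K}f(x_t)-F_{\rm B}(x_t)\big|>0 .
$$

*If $\phi$ is nonlinear, the hypothesis holds for all $y$ outside a proper linear subspace of $\mathbb R^n$.*

### 5.2 The Exact Limit with Two Hidden Layers

When $L=2$, the cone is the only constraint on the mean.

**Theorem 8.** *Let $L=2$, and let $q_*$ be the unique minimizer of $\mathcal J$ over $\mathcal C$. Then*

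$$
\inf_Q\mathcal J_K(Q)\to\mathcal J(q_*)+\frac{\operatorname{tr}\mathbf k}{2\sigma^2}.
$$

*Under every asymptotically optimal sequence, $(f(x))_{x\in X}$ converges in distribution to the Gaussian vector with mean $\langle q_*,\phi_x\rangle$ and covariance $k$.*

## 6 Example: A Single Observation

In the setting of Theorem 8, take one observation $(x,y)$ and write $k=k(x,x)$. The Bayesian prediction is $yk/(k+\sigma^2)$. The cone is invariant under $Z\mapsto-Z$, so optimizing over the scale and direction of $q$ gives the symmetrized prediction

$$
\frac{y\kappa}{\kappa+\sigma^2},\qquad \sqrt\kappa=\max\{\langle q,\phi_x\rangle:q\in\mathcal C,\ \|q\|\le1\}.
$$

Let $A_j$ be the norm of the degree-$j$ Hermite component of $q$. For $q=\sum_rc_r(\mathcal E_{\tau_r}-1)$ with $c_r\ge0$, we have $j!A_j^2=\sum_{r,r'}c_rc_{r'}(\tau_r\cdot\tau_{r'})^j$. For odd $j\ge3$, Cauchy–Schwarz gives

$$
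A_j^2\le\sqrt{(j+1)/j}\;A_{j-1}A_{j+1}\le(A_{j-1}^2+A_{j+1}^2)/\sqrt3 .
$$

Hence $\sum_{j\text{ even}}A_j^2\ge\frac{\sqrt3}2\sum_{j\ge3\text{ odd}}A_j^2$ throughout $\mathcal C$. The even components are penalized, but they contribute nothing to the prediction because $\phi$ is odd.

Let $k_{\rm lin}$ be the squared norm of the linear component of $\phi_x$. Since $\mathcal C$ contains all linear functions,

$$
k_{\rm lin}\le\kappa\le k_{\rm lin}+\frac{k-k_{\rm lin}}{1+\sqrt3/2}.
$$

The method thus retains less than 54% of the part of the kernel due to the second nonlinearity.

## 7 Implications for Practice and Conclusions

**Do not rely on symmetrization to repair uncertainty estimates.** In a deep network whose width far exceeds the sample size, the predictive mean may fit well while the variance of contrasts remains at least at its prior level.

**A few sampled permutations can miss most of the benefit.** The posteriors constructed for Theorem 3 have a symmetrization gap of order $K$. The estimator of Gelberg et al. (2024), run with $N$ permutations, credits at most $\log N$ of that gap.

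Our results concern the exact symmetrized objective and are asymptotic in the width. They do not cover the data-dependent continuous invariances also considered by Kurle et al. (2022). The exact limit for $L\ge3$ remains open, as does the extension of Theorems 7 and 8 to non-odd activations and $\beta>0$.

## Appendix A. Proofs

Constants $C$ do not depend on $K$. We write $N_\rho u(w)=\mathbb E\,u(\rho w+\sqrt{1-\rho^2}\,G)$ for the Gaussian noise operator. It is self-adjoint on $L^2$, and $N_\rho u\to u$ as $\rho\uparrow1$.

### A.1 Averages over Neurons

Regard $z_i^l$ as a vector in $\mathbb R^X$.

**Lemma 9.** *Suppose that $\mathrm{KL}(R_K\|P)=o(K)$, and let $\Upsilon$ be continuous with at most quadratic growth. Then $K^{-1}\sum_i\Upsilon(z_i^l)\to\mathbb E\Upsilon(\zeta^l)$ in $R_K$-probability. For $l=L$, the function may also depend on $(a_i,b_i^L)$. The limit is then taken at $(a,b,Y+\beta b\mathbf1)$, where $a,b\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(0,k^{L-1})$ are independent.*

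*Proof.* By (3), it suffices to show that each fixed deviation has $P$-probability $e^{-\Omega(K)}$. Given the lower layers, the arguments of $\Upsilon$ are i.i.d. centered Gaussians. By induction on $l$, their covariance lies in any prescribed neighborhood of its limit, except with probability $e^{-\Omega(K)}$. On a small neighborhood, the summands are uniformly sub-exponential and their mean is close to the claimed limit. Bernstein's inequality completes the induction. ∎

### A.2 Proof of Theorem 2

Let $J$ be the mixture index, and let $s_{ij}$ be the standard deviation of $W^L_{ij}$ in component $J$. By (1) and (2), $\mathbb E\sum_{ij}(s_{ij}-1)^2=o(K^2)$. Choose $r_K\to\infty$ so slowly that this remains true after multiplication by $r_K^2$.

Write $h_j=h_j^{L-1}\in\mathbb R^X$ and $S=\{j:|h_j|\le r_K\}$. Let $\mathcal F$ be generated by $J$, all parameters outside $W^L$, and the columns of $W^L$ outside $S$. Given $\mathcal F$, the vectors $Y_i=K^{-1/2}\sum_jW^L_{ij}h_j$ are independent Gaussians, with some means $\mu_i$ and with covariances

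$$
\Sigma_i=K^{-1}\sum_{j\in S}s_{ij}^2h_jh_j^\top .
$$

Let $\Sigma$ be the matrix of $k^{L-1}$ on $X$, and let $I$ be an independent uniform index in $\{1,\dots,K\}$.

*The covariances converge.* By Lemma 9, $\widetilde\Sigma=K^{-1}\sum_{j\in S}h_jh_j^\top\to\Sigma$ in probability. Indeed, the full sum converges, and for every fixed $r$ the omitted terms eventually have norm at most $2K^{-1}\sum_j(|h_j|^2-r^2)_+$. For a unit vector $\xi$,

$$
\Big(\sqrt{\xi^\top\Sigma_i\xi}-\sqrt{\xi^\top\widetilde\Sigma\xi}\Big)^2\le r_K^2K^{-1}\sum_j(s_{ij}-1)^2 .
$$

Averaging over $i$ shows that $\Sigma_I\to\Sigma$ in probability.

*The means vanish.* For every $\xi$, Lemma 9 gives

$$
\mathbb E\big[\cos(\xi\cdot\mu_I)\,e^{-\xi^\top\Sigma_I\xi/2}\big]=\mathbb E\cos(\xi\cdot Y_I)\to e^{-\xi^\top\Sigma\xi/2}.
$$

Thus $\mathbb E\cos(\xi\cdot\mu_I)\to1$ for every $\xi$, and so $\mu_I\to0$ in probability.

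*Conclusion.* Let $V(\mu,\Sigma')$ be the variance of $\sum_xc_x\phi(\zeta_x)$ for $\zeta\sim\mathcal N(\mu,\Sigma')$. This function is continuous and nonnegative. Conditioning on $\mathcal F$ gives

$$
\operatorname{Var}\Big(\sum_xc_xf(x)\Big)\ge\mathbb E\big[a_I^2\,V(\mu_I+\beta b^L_I\mathbf1,\Sigma_I)\big].
$$

By Lemma 9, $(a_I,b_I^L)$ converges in law to a standard Gaussian pair. By Fatou's lemma, the lower limit is at least $\mathbb E_bV(\beta b\mathbf1,\Sigma)=c^\top(k-k_0)c$. ∎

### A.3 Proof of Lemma 5, and Labelled Posteriors

Let $\bar\ell=\mathbb E_\lambda\ell\ge1/2$ and $e=\ell/\bar\ell-1$. Under the product of the marginals of $\lambda$ and $Y$, the function $e$ is centered in each argument. Also,

$$
\mathbb Ee^2=\int\frac{\operatorname{Var}_\lambda\ell}{\bar\ell}\,dp\le\varepsilon .
$$

Let $\lambda'$ be a uniformly random reordering of the labels. The information to be bounded equals $I(\lambda';Y)$. The density of $(\lambda',Y)$ with respect to the product of its marginals is

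$$
\Lambda=\frac1{K!}\sum_\pi\prod_j\big(1+e(\lambda'_{\pi(j)},Y_j)\big)=\sum_{r=0}^K\ \sum_{|S|=|T|=r}\binom Kr^{-1}\Lambda_{S,T}.
$$

Here $\Lambda_{S,T}$ is the average of $\prod_{j\in T}e(\lambda'_{\pi(j)},Y_j)$ over bijections $\pi:T\to S$. Terms with different $(S,T)$ are orthogonal, and $\mathbb E\Lambda_{S,T}^2\le\varepsilon^r$. Hence $\mathbb E\Lambda^2\le\sum_r\varepsilon^r$. Jensen's inequality gives $I(\lambda';Y)\le\log\mathbb E\Lambda^2$. ∎

**Labelled posteriors.** Give the hidden neurons independent labels, identically distributed within each layer. Let the mean and variance of each weight be functions of the labels of the neurons it touches. This defines a mean-field posterior $Q_\lambda$. Put $\bar Q=\mathbb E_\lambda Q_\lambda$.

Let $\mathcal M_l$ be the multiset of labels in layer $l$, and let $\lambda^{-l}$ be the labels of the other layers. Then $Q_\lambda^\circ$ is the law of $\theta$ given $\mathcal M_1,\dots,\mathcal M_L$. The chain rule and independence between layers give

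$$
\mathbb E_\lambda D(Q_\lambda)=\mathrm{KL}(\bar Q\|P)+I(\mathcal M_1,\dots,\mathcal M_L;\theta)\le\mathrm{KL}(\bar Q\|P)+\sum_lI(\mathcal M_l;\theta\mid\lambda^{-l}). \tag{4}
$$

Call the $l$-th summand the *leak* of layer $l$. Given $\lambda^{-l}$, let $Y_j$ consist of the weights touching neuron $j$ of that layer. The pairs $(\lambda_j,Y_j)$ are i.i.d. and independent of the remaining parameters. Lemma 5 therefore applies, with $p$ the prior on $Y_j$.

**First-layer labels.** Both of our constructions use the following labels, with parameters $\rho\in(0,1)$ and $\eta\in(0,1/2]$.

- With probability $1-\eta$, neuron $j$ is inactive and its weight vector $w_j$ follows the prior.
- Otherwise it has a label $\mu_j\sim\mathcal N(0,I_d)$, and $w_j\sim\mathcal N(\rho\mu_j,(1-\rho^2)I_d)$.

For a bounded function $\tilde\psi$, define *scores* $v_j=\tilde\psi(\mu_j)/\eta$ for active neurons and $v_j=0$ otherwise. Under $\bar Q$, the $w_j$ are i.i.d. standard Gaussians, and

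$$
\mathbb E[v_j\mid w_j]=\psi(w_j),\qquad \psi=N_\rho\tilde\psi . \tag{5}
$$

Such functions $\psi$ are dense in $H$.

The outgoing weights will have unit variances and means proportional to scores. For the density $\ell_\mu$ of $w_j$ given an active label, $\mathbb E_\mu\mathbb E_P\ell_\mu^2=(1-\rho^2)^{-d}$. So if the outgoing mean vector has norm at most one, then $\varepsilon\le2e\eta(1-\rho^2)^{-d}$ in Lemma 5. The first-layer leak can thus be made arbitrarily small by the choice of $\eta$.

### A.4 Proof of Theorem 3 and Corollary 4

Choose $\psi$ with $\|\psi\|\psi=2\cdot4^{L-2}\chi$. By density and a diagonal argument, we may assume that $\psi$ has the form (5). Denote its scores by $v_j^1$.

In layers $l\ge2$, use labels $v_i^l\in\{0,1,-1\}$ with probabilities $\frac12,\frac14,\frac14$. Keep the biases at the prior, and keep all variances above the first layer equal to one. Set the means to

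$$
\mathbb EW^2_{ij}=K^{-3/4}v_i^2v_j^1,\qquad \mathbb EW^l_{ij}=\tfrac12K^{-1/2}v_i^lv_j^{l-1}\ \ (l\ge3),\qquad \mathbb Ea_i=\|\psi\|K^{-1/4}v_i^L .
$$

Superscripts on $v$ denote layers.

*The leaks.* For large $K$, the means of the weights touching a neuron in a layer $l\ge2$ have squared norm at most $1/2$. They vanish when its label is zero. Hence $\varepsilon\le e^{1/2}-1<2/3$. In the first layer, the outgoing means have norm $o(1)$, and we choose $\eta$ so that $\varepsilon\le2/3$ there too. Each leak is at most $\log3$.

*The divergence of $\bar Q$.* The law of $W^1$ is the prior. Given $W^1$, the other weights follow a mixture of unit-variance Gaussians. Therefore

$$
\mathbb E_P(d\bar Q/dP)^2=\mathbb E\exp\langle M,\hat M\rangle,
$$

where $M$ and $\hat M$ are the mean vectors of two labellings $v,\hat v$ that are conditionally independent given $W^1$. Put $R=K^{-1}v^1\cdot\hat v^1$, and $\xi_l=K^{-1/2}v^l\cdot\hat v^l$ for $l\ge2$. Then

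$$
\langle M,\hat M\rangle=R\xi_2+\frac14\sum_{l=3}^L\xi_l\xi_{l-1}+\|\psi\|^2\xi_L\le R\xi_2+\|\psi\|^2\xi_L+\frac14\sum_{l=2}^L\xi_l^2 .
$$

The variables $R,\xi_2,\dots,\xi_L$ are independent. The variable $R$ is bounded and, by (5), converges in probability to $\|\psi\|^2$. Each $\xi_l$ satisfies $\mathbb Ee^{s\xi_l}\le e^{s^2/2}$. For a standard Gaussian $G$, it follows that

$$
\mathbb Ee^{s\xi_l+\xi_l^2/4}=\mathbb Ee^{(s+G/\sqrt2)\xi_l}\le\mathbb Ee^{(s+G/\sqrt2)^2/2}=\sqrt2\,e^{s^2}.
$$

Thus $\limsup\mathrm{KL}(\bar Q\|P)\le4\|\psi\|^4+\frac L2\log2$. By (4),

$$
\limsup\mathbb E_\lambda D(Q_\lambda)\le16^{L-1}\|\chi\|^2+2L. \tag{6}
$$

*The predictions.* Work under $\bar Q$, fix $x$, and let $S_l=K^{-1}v^l\cdot h^l(x)$. By (5), $S_1\to\langle\psi,u_x\rangle$. Given the lower layers and their labels,

$$
z_i^l=G_i+v_i^l\delta_l,\qquad \delta_2=K^{-1/4}S_1,\qquad \delta_l=\tfrac12S_{l-1}\ \ (l\ge3).
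$$

The $G_i$ are i.i.d. $\mathcal N(0,|h^{l-1}|^2/K+\beta^2)$ and independent of $v^l$. The conditional mean of $S_l$ is

$$
\tfrac14\mathbb E\big[\phi(G_1+\delta_l)-\phi(G_1-\delta_l)\big]=\frac{\delta_l}4\int_{-1}^1\mathbb E\phi'(G_1+s\delta_l)\,ds .
$$

By the Marcinkiewicz–Zygmund inequality, its conditional fluctuation in $L^p$ is at most $C_pK^{-1/2}(1+|h^{l-1}|/\sqrt K+|\delta_l|)$.

A Gaussian average of the bounded function $\phi'$ is continuous in the mean and in the positive variance. Induction on $l$ and the conditional law of large numbers now show that the following quantities have bounded moments of every order and converge in probability:

$$
K^{-1}h^L(x)\cdot h^L(x')\to k(x,x'),\qquad \|\psi\|K^{1/4}S_L\to\tfrac12\,4^{-(L-2)}\|\psi\|\gamma(x)\langle\psi,u_x\rangle=F_\chi(x).
$$

The output is $f(x)=\|\psi\|K^{1/4}S_L+K^{-1/2}G^\top h^L(x)$, where $G$ is an independent standard Gaussian vector. So, on a set of labellings of probability $1-o(1)$, the mean and covariance of $f$ under $Q_\lambda$ are within $o(1)$ of $F_\chi$ and $k$. Since $D\ge0$, some labelling in that set satisfies the bound (6) up to $o(1)$. This proves Theorem 3.

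For Corollary 4, compare an asymptotically optimal sequence with the one just constructed. Split each expected squared error into squared bias and variance, and bound the variances of the optimal sequence below by Theorem 2. ∎

### A.5 Proof of Proposition 6

We first give a criterion for membership in the cone.

**Lemma 10.** *Let $q\in L^2(Z)$ be centered, and put $\Psi(\xi)=e^{|\xi|^2/2}\mathbb E[qe^{\mathrm i\xi\cdot Z}]$.*

1. *If $\Psi(\xi)=\lim_K\int(e^{\mathrm i\xi\cdot\tau}-1)\,\nu_K(d\tau)$ for all $\xi$, where the $\nu_K$ are finite positive measures, then $q\in\mathcal C$.*
2. *If $q\in\mathcal C$ and $-q\in\mathcal C$, then $q$ is linear.*

*Proof.* Write the Hermite expansion as $q=\sum_{j\ge1}\langle\kappa_j,\mathrm{He}_j(Z)\rangle/j!$, with symmetric tensors $\kappa_j$. The coefficients of $\mathcal E_\tau-1$ are $\tau^{\otimes j}$. We have

$$
\|q\|^2=\sum_j|\kappa_j|^2/j!,\qquad \Psi(\xi)=\sum_j\langle\kappa_j,(\mathrm i\xi)^{\otimes j}\rangle/j!,
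$$

so $\Psi$ is entire.

In part 1, $e^\Psi$ is a continuous limit of compound Poisson characteristic functions. It is therefore the characteristic function of an infinitely divisible law. Since it is smooth, this law has all moments, and its cumulants are the $\kappa_j$. The Lévy–Khintchine formula and its moment criterion (Sato, 1999, Sections 8 and 25) give a matrix $S\succeq0$ and a positive measure $\nu$ such that

$$
\kappa_2=S+\int\tau^{\otimes2}d\nu,\qquad \kappa_j=\int\tau^{\otimes j}d\nu\quad(j\ge3),
$$

with all integrals absolutely convergent. Define

$$
q_R=\kappa_1\cdot Z+\tfrac12(Z^\top SZ-\operatorname{tr}S)+\int_{|\tau|\le R}(\mathcal E_\tau-1-\tau\cdot Z)\,\nu(d\tau).
$$

The integral converges in $L^2$, since its integrand has norm $O(|\tau|^2)$. As $s\downarrow0$,

$$
(\mathcal E_{s\tau}-1)/s\to\tau\cdot Z,\qquad (\mathcal E_{s\tau}+\mathcal E_{-s\tau}-2)/s^2\to(\tau\cdot Z)^2-|\tau|^2 .
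$$

Both limits lie in $\mathcal C$ for every $\tau$, and hence $q_R\in\mathcal C$.

For $j\ge2$, the $j$-th coefficient of $q-q_R$ tends to zero as $R\to\infty$. Its squared norm is at most $B_j=\iint|\tau\cdot\tau'|^j\,d\nu\,d\nu$. For even $j\ge4$ we have $B_j=|\kappa_j|^2$, and for odd $j\ge5$ we have $B_j\le\sqrt{B_{j-1}B_{j+1}}$. Since $(j-1)!(j+1)!\le2(j!)^2$, the series $\sum_{j\ge2}B_j/j!$ converges. Dominated convergence gives $q_R\to q$.

For part 2, fix a unit vector $\xi$ and $j\ge0$. Let $p_\pm=(\mathrm{He}_2\pm2\mathrm{He}_{j+2}+\mathrm{He}_{2j+2})(\xi\cdot Z)$. Then

$$
\langle\mathcal E_\tau-1,p_\pm\rangle=(\xi\cdot\tau)^2\big(1\pm(\xi\cdot\tau)^j\big)^2\ge0 .
$$

If $q$ and $-q$ lie in $\mathcal C$, then $\langle q,p_+\rangle=\langle q,p_-\rangle=0$. Subtracting gives $\langle\kappa_{j+2},\xi^{\otimes(j+2)}\rangle=0$ for all $\xi$, so $\kappa_{j+2}=0$. ∎

We now prove the proposition. Write $Q=Q_K$, and pass to a subsequence along which $D(Q)\to D_\infty$.

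**Step 1: standardized neurons.** Each activation vector $h_j^l\in\mathbb R^X$ lies in the range of the matrix $k^l$. To see this, note that a null vector of $k^l$ gives a linear relation among the $\phi(\zeta^l(x))$. By continuity, the relation holds on the whole support of $\zeta^l$. That support is a subspace which, by induction and because $\beta=0$, contains $z_j^l$.

There are therefore unique $U_j\in\mathbb R^m$ with $h_j^{L-1}(x)=U_j\cdot e_x$ for all $x\in X$. Let $U$ be the matrix with rows $U_j$, and define

$$
A=\Big\{\|K^{-1}U^\top U-I_m\|\le\epsilon_K,\ \ \max_j|U_j|\le\log K\Big\}.
$$

If $\epsilon_K\to0$ slowly enough, Lemma 9 and Gaussian tail bounds give $P(A)\to1$. The event is invariant, so $Q(A)\to1$ by (3).

On $A$, put $O=U(U^\top U)^{-1/2}$ and $Z_i=O^\top W_i^L$, where $W_i^L$ is the $i$-th row of $W^L$. The columns of $O$ are orthonormal. Under $P$, given the lower layers, the pairs $(a_i,Z_i)$ are thus i.i.d. standard Gaussians.

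**Step 2: the function $g$.** For centered $v(a,Z)$ of at most quadratic growth, define the invariant statistic

$$
T_v=\mathbf 1_AK^{-1/2}\sum_iv(a_i,Z_i).
$$

Then $\log\mathbb E_Pe^{T_v}\to\|v\|^2/2$. Applying (3) to multiples of $v$ gives $\limsup|\mathbb E_QT_v|\le\sqrt{2D_\infty}\|v\|$.

Take a further subsequence along which $\mathbb E_QT_v$ converges for a countable dense set of $v$. The preceding bound extends convergence to all admissible $v$. By the Riesz representation theorem, there is a centered $g$ with $\|g\|^2\le2D_\infty$ and

$$
\mathbb E_QT_v\to\langle g,v\rangle . \tag{7}
$$

This proves part 1.

**Step 3: the mean.** On $A$, we have $z_i^L(x)=Z_i\cdot(K^{-1}U^\top U)^{1/2}e_x$. Let $\Delta=\mathbf1_Af(x)-T_{a\phi_x}$. Under $P$, given the lower layers, $\Delta$ is $K^{-1/2}$ times a sum of i.i.d. centered terms bounded by $C\epsilon_K|a_i||Z_i|$. Hence $\log\mathbb E_Pe^{s\Delta}\to0$ for every fixed $s$.

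Applying (3) and letting $|s|\to\infty$ gives $\mathbb E_Q\Delta\to0$. If $\mathbb E_Qf(x)^2$ is bounded, then also $\mathbb E_Q[f(x)\mathbf1_{A^c}]\to0$. Part 2 follows from (7).

**Step 4: the variances of $W^L$ are negligible.** Let $M_{ij}$ and $s_{ij}$ be the mean and standard deviation of $W^L_{ij}$. The invariant event $\max_{ij}|W_{ij}^L|\le\log K$ has $P$-probability, and hence $Q$-probability, tending to one. This forces $\max_{ij}s_{ij}\le\log K$ for large $K$. Write $\tilde O$ for bounds up to powers of $\log K$. By (1) and (2),

$$
\sum_{ij}M_{ij}^2+\sum_{ij}(s_{ij}^2-1)^2=\tilde O(K).
$$

Fix $\xi\in\mathbb R^m$ and a bounded $\omega\ge0$. On $A$, with $O_j$ the $j$-th row of $O$, define

$$
c_j=(\xi\cdot O_j)^2,\qquad \tau_i=O^\top M_i,\qquad \delta_i=\sum_jc_j(s_{ij}^2-1).
$$

Here $\sum_jc_j=|\xi|^2$ and $\max_jc_j=\tilde O(1/K)$. Thus $\delta_i\ge-|\xi|^2$, and Cauchy–Schwarz gives

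$$
\sum_i\delta_i^2=\tilde O(1)\quad\text{uniformly on }A. \tag{8}
$$

Next consider the invariant statistic $V=\mathbf1_A\sum_{ij}\omega(a_i)c_j\big((W^L_{ij})^2-1\big)$. The chi-squared moment generating function gives $\log\mathbb E_Pe^{\pm V}=\tilde O(1)$, since $K\sum_jc_j^2=\tilde O(1)$ on $A$. By (3), $|\mathbb E_QV|=\tilde O(1)$.

With $\bar\omega_i=\mathbb E_Q\omega(a_i)$, independence under $Q$ gives

$$
\mathbb E_QV=\mathbb E_Q\Big[\mathbf1_A\sum_i\bar\omega_i\Big(\delta_i+\sum_jc_jM_{ij}^2\Big)\Big].
$$

The terms involving $M$ contribute $\tilde O(1)$. Therefore

$$
\Big|\mathbb E_Q\Big[\mathbf1_A\sum_i\bar\omega_i\delta_i\Big]\Big|=\tilde O(1). \tag{9}
$$

**Step 5: the cone.** Apply (7) to the real and imaginary parts of $v=\omega(a)(e^{|\xi|^2/2+\mathrm i\xi\cdot Z}-1)$. Under $Q$, given the lower layers, $\xi\cdot Z_i$ is Gaussian with mean $\xi\cdot\tau_i$ and variance $|\xi|^2+\delta_i$. Hence

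$$
K^{-1/2}\,\mathbb E_Q\Big[\mathbf1_A\sum_i\bar\omega_i\big(e^{\mathrm i\xi\cdot\tau_i-\delta_i/2}-1\big)\Big]\to e^{|\xi|^2/2}\,\mathbb E\big[g[\omega]e^{\mathrm i\xi\cdot Z}\big]. \tag{10}
$$

Put $r_i=e^{\mathrm i\xi\cdot\tau_i}-1$, so that $|r_i|^2=-2\operatorname{Re}r_i$. By (8), $\sum_i|\delta_i|=\tilde O(\sqrt K)$. The real part of (10) with $\omega\equiv1$ then gives $\mathbb E_Q[\mathbf1_A\sum_i|r_i|^2]=\tilde O(\sqrt K)$.

Since $\delta_i$ is bounded below,

$$
e^{\mathrm i\xi\cdot\tau_i-\delta_i/2}-1=r_i-\delta_i/2+O(\delta_i^2+|\delta_i||r_i|).
$$

By (8), (9) and Cauchy–Schwarz, the terms after $r_i$ contribute $\tilde O(K^{-1/4})$ to (10). So Lemma 10 applies to $g[\omega]$, with

$$
\nu_K(\cdot)=K^{-1/2}\sum_i\bar\omega_i\,Q(A\cap\{\tau_i\in\cdot\}).
$$

This proves part 3 for bounded $\omega$. The general case follows because $\mathcal C$ is closed and $\omega\mapsto g[\omega]$ is continuous on $L^2$. ∎

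### A.6 Proof of Theorem 7

Suppose that, along a subsequence, the vector of predictive means at the training inputs converges to $F=\mathbf k\alpha$. Take $g$ from Proposition 6, and expand it as $g=\sum_{j\ge0}g_j(Z)\mathrm{He}_j(a)/\sqrt{j!}$.

For $\rho\in(0,1)$, obtain $\theta'$ from $\theta$ by replacing $a$ with $a'=\rho a+\sqrt{1-\rho^2}\,G$. This turns $Q$ into another mean-field posterior $Q^\rho$. We compare their objectives.

*The likelihood term.* The predictive mean is multiplied by $\rho$, and

$$
\operatorname{Var}_{Q^\rho}f(x)=\rho^2\operatorname{Var}_Qf(x)+(1-\rho^2)\,\mathbb E_Q|h^L(x)|^2/K .
$$

The last expectation tends to $k(x,x)$. Convergence in probability is Lemma 9. For uniform integrability, use

$$
|h^L(x)|/\sqrt K\le C\prod_l\big(\|W^l\|_{\rm op}/\sqrt K\big).
$$

By (3), each factor is at most $3$ with $Q$-probability tending to one. A seminorm of a Gaussian vector has every moment bounded in terms of its $2/3$-quantile, independently of dimension (Borell, 1974). This gives the required integrability. Theorem 2 now implies $\operatorname{Var}_{Q^\rho}f(x_t)\le\operatorname{Var}_Qf(x_t)+o(1)$.

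*The KL term.* The noise preserves $P$ and commutes with permutations. Draw $\theta\sim Q^\circ$ and apply the chain rule to $(\theta,\theta')$ in both orders. For bounded centered $v$, the conditional form of (3) gives

$$
D(Q)-D(Q^\rho)=\mathbb E\,\mathrm{KL}\big(Q^\circ_{\theta\mid\theta'}\,\|\,P_{\theta\mid\theta'}\big)\ge\mathbb E\,T_v(\theta)-\mathbb E\log\mathbb E_P[e^{T_v}\mid\theta'].
$$

Let $N=N_\rho$ act on the variable $a$. Under $P$, given $\theta'$, the $a_i$ are independent $\mathcal N(\rho a_i',1-\rho^2)$ variables. Thus

$$
\log\mathbb E_P[e^{T_v}\mid\theta']=T_{Nv}(\theta')+\frac{\mathbf1_A}{2K}\sum_i\big(N(v^2)-(Nv)^2\big)(a_i',Z_i)+O(K^{-1/2}).
$$

By (7), the first term has expectation $\mathbb E_QT_{N^2v}\to\langle g,N^2v\rangle$. For the second, average over the noise, center the summand, and apply (7) again. Its expectation tends to $\frac12(\|v\|^2-\|Nv\|^2)$. Letting $v\to g$ in $L^2$, we obtain

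$$
\liminf\big(D(Q)-D(Q^\rho)\big)\ge\tfrac12\langle g,(I-N^2)g\rangle=\tfrac12\sum_j(1-\rho^{2j})\|g_j\|^2 .
$$

*Optimality.* Since $\mathcal J_K(Q)\le\mathcal J_K(Q^\rho)+o(1)$,

$$
\sum_j(1-\rho^{2j})\|g_j\|^2\le\sigma^{-2}\big(|y-\rho F|^2-|y-F|^2\big).
$$

Divide by $2(1-\rho)$ and let $\rho\uparrow1$. Because $y-F=\sigma^2\alpha$, this gives

$$
\sum_jj\|g_j\|^2\le\alpha\cdot F=\|q_{\rm B}\|^2 .
$$

Part 2 of Proposition 6 gives $\langle g_1,q_{\rm B}\rangle=\alpha\cdot F=\|q_{\rm B}\|^2$. Consequently,

$$
\|g_1-q_{\rm B}\|^2+\sum_{j\ge2}j\|g_j\|^2\le0,
$$

and so $g=g_0+aq_{\rm B}$, with $g_0$ and $q_{\rm B}$ centered.

Apply part 3 with $\omega=\mathbf1\{\pm a>R\}$. It shows that $g_0\pm\mathbb E[a\mid a>R]\,q_{\rm B}\in\mathcal C$. Dividing by $\mathbb E[a\mid a>R]$ and letting $R\to\infty$ gives $\pm q_{\rm B}\in\mathcal C$. By Lemma 10, $q_{\rm B}$ is linear, a contradiction.

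Finally, $y\mapsto\alpha$ is a linear bijection, and the $\alpha$ for which $q_{\rm B}$ is linear form a subspace. When $\phi$ is nonlinear, this subspace excludes $(1,0,\dots,0)$. ∎

### A.7 Proof of Theorem 8

Identify $\mathbb R^m$ with the span of $\{u_x:x\in X\}$ in $H$, so that $e_x=u_x$. For centered $q\in L^2(Z)$, put

$$
(\iota q)(a,Z)=|a|\,q(\operatorname{sign}(a)Z).
$$

This map is an isometry, and $\iota\phi_x=a\phi_x$ because $\phi$ is odd.

**Upper bound.** Consider finitely many pairs $(\omega_r,\psi_r)$, with $\omega_r(a)\ge0$ bounded and $\psi_r\in H$. Let $B=\sum_r\mathbb E\omega_r$, and set

$$
\Gamma=\sum_{r,r'}\mathbb E[\omega_r\omega_{r'}]e^{\langle\psi_r,\psi_{r'}\rangle}-B^2,\qquad F(x)=\sum_r\mathbb E[a\omega_r]\;\mathbb E\phi\big(Z\cdot e_x+\langle\psi_r,u_x\rangle\big).
$$

We claim that

$$
\limsup\inf_Q\mathcal J_K(Q)\le\frac1{2\sigma^2}\Big(\sum_t(y_t-F(x_t))^2+\operatorname{tr}\mathbf k\Big)+\frac\Gamma2 . \tag{11}
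$$

This suffices for the upper bound. When all $\psi_r\in\mathbb R^m$, the function $g=\sum_r\omega_r\mathcal E_{\psi_r}-B$ has $\|g\|^2=\Gamma$ and $\langle g,a\phi_x\rangle=F(x)$. Such functions form a convex cone whose closure contains

$$
\iota(\mathcal E_\tau-1)=a_+\mathcal E_\tau+a_-\mathcal E_{-\tau}-|a| .
$$

To see this, truncate $a_\pm$ at level $R$, add the pair $(R-\min(|a|,R),\,0)$, and let $R\to\infty$. The closure therefore contains $\iota q_*$.

Both $\Gamma$ and $F$ are continuous in $(\omega_r,\psi_r)\in L^2\times H$. To prove (11), we may thus assume that $\omega_r=N_\rho\tilde\omega_r$ and $\psi_r=N_\rho\tilde\psi_r$, where $\tilde\omega_r\ge0$ and $\tilde\psi_r$ are bounded.

Use the first-layer labels of Appendix A.3, and let $v_r\in\mathbb R^K$ be the vector of scores of $\tilde\psi_r$. In the second layer, a neuron receives the label $(r,\mu)$ according to the measure $K^{-1/2}\tilde\omega_r(\mu)\,\mathcal N(0,1)(d\mu)$. Its weights then have laws

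$$
a_i\sim\mathcal N(\rho\mu,1-\rho^2),\qquad W^2_i\sim\mathcal N(v_r/\sqrt K,I_K).
$$

With the remaining probability $1-B/\sqrt K$, it is inactive and its weights follow the prior.

*The leaks.* In the second layer, Lemma 5 applies with $\varepsilon=O(K^{-1/2})$. In the first layer, the outgoing means have norm at most one unless a constant fraction of second-layer neurons are active. That event has exponentially small probability, and on it the conditional information is at most the expected KL to the prior, which is $O(K)$. The upper limit of the total leak therefore tends to zero with $\eta$.

*The divergence of $\bar Q$.* For an array $v=(v_r)$, define

$$
G_v(a,W)=\sum_r\omega_r(a)\exp\Big(\frac{W\cdot v_r}{\sqrt K}-\frac{|v_r|^2}{2K}\Big)-B,\qquad \Lambda_v=\prod_i\Big(1+\frac{G_v(a_i,W_i^2)}{\sqrt K}\Big).
$$

The density $\Lambda=d\bar Q/dP$ is the average of $\Lambda_v$ over the conditional law of the scores given $W^1$. Let $\bar v_r=(\psi_r(w_j))_j$ and $\Lambda'=\Lambda_{\bar v}$. For fixed arrays $v,v'$, integrating over $a$ and $W^2$ gives

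$$
\mathbb E_P[\Lambda_v\Lambda_{v'}]=\Big(1+\frac1K\Big(\sum_{r,r'}\mathbb E[\omega_r\omega_{r'}]e^{v_r\cdot v'_{r'}/K}-B^2\Big)\Big)^K .
$$

Let each of $v,v'$ be either $\bar v$ or a conditionally independent draw of the scores. By (5), $v_r\cdot v'_{r'}/K$ is bounded and converges in probability to $\langle\psi_r,\psi_{r'}\rangle$. Thus $\mathbb E_P\Lambda^2$, $\mathbb E_P\Lambda\Lambda'$ and $\mathbb E_P\Lambda'^2$ all tend to $e^\Gamma$.

It follows that $\Lambda-\Lambda'\to0$ in $L^2(P)$, with both sequences bounded in $L^2(P)$. By uniform integrability,

$$
\mathrm{KL}(\bar Q\|P)=\mathbb E_P[\Lambda'\log\Lambda']+o(1)=K\,\mathbb E_P\Big[\Big(1+\frac{G_{\bar v}}{\sqrt K}\Big)\log\Big(1+\frac{G_{\bar v}}{\sqrt K}\Big)\Big]+o(1).
$$

The variable $G_{\bar v}$ is centered, has a bounded third absolute moment, and has second moment tending to $\Gamma$. Since $(1+s)\log(1+s)\le s+s^2/2+|s|^3$ for $s\ge-1$, the last display is at most $\Gamma/2+o(1)$.

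*The predictions.* Under $\bar Q$, given the first layer and its labels, the terms $a_i\phi(z_i^2(x))$ are i.i.d. Writing $h=h^1(x)$, their mean is

$$
K^{-1/2}\sum_r\mathbb E[a\omega_r]\;\mathbb E_G\,\phi\big(|h|G/\sqrt K+v_r\cdot h/K\big).
$$

Their second moment is $\mathbb E_G\phi(|h|G/\sqrt K)^2+O(K^{-1/2}|h|^2/K)$. By (5) and the law of large numbers, $\mathbb E_{\bar Q}f(x)\to F(x)$ and $\mathbb E_{\bar Q}f(x)^2\to F(x)^2+k(x,x)$.

Together with (4), these estimates bound $\mathbb E_\lambda\mathcal J_K(Q_\lambda)$. Some labelling does at least as well as the average. Letting $\eta\to0$ proves (11).

**Lower bound.** Take any subsequence of an asymptotically optimal sequence. Pass to a further subsequence, with $g$ and $D_\infty$ as in Appendix A.5. Let $q=\iota^*g$, that is,

$$
q(Z)=g[a_+](Z)+g[a_-](-Z).
$$

By Proposition 6 and the reflection symmetry of $\mathcal C$, we have $q\in\mathcal C$. The predictive means at the training inputs tend to $\langle q,\phi_{x_t}\rangle$, and $\|g\|^2=\|q\|^2+\|g-\iota q\|^2$. Using Theorem 2 for the variances,

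$$
\liminf\mathcal J_K(Q_K)\ge\frac{\operatorname{tr}\mathbf k}{2\sigma^2}+\mathcal J(q)+\tfrac12\|g-\iota q\|^2+\big(D_\infty-\tfrac12\|g\|^2\big).
$$

The last two terms are nonnegative. Comparison with the upper bound proves convergence of the optimal value, and it forces

$$
q=q_*,\qquad g=\iota q_*,\qquad D_\infty=\tfrac12\|g\|^2 .
$$

**Convergence in distribution.** For bounded centered $v$, let $P_v$ have density proportional to $e^{T_v}$ with respect to $P$. By (7),

$$
\mathrm{KL}(Q_K^\circ\|P_v)=D(Q_K)-\mathbb E_{Q_K}T_v+\log\mathbb E_Pe^{T_v}\to\tfrac12\|g-v\|^2 .
$$

Under $P$, we have $f(x)-T_{a\phi_x}\to0$ in probability. The central limit theorem therefore makes $(f(x))_{x\in X}$ and $T_v$ jointly asymptotically Gaussian. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the law of $f$ under $P_v$ converges to the Gaussian with mean $\langle v,a\phi_x\rangle$ and covariance $k$.

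Apply Pinsker's inequality and let $v\to g$. The law of $f$ under $Q_K^\circ$, which equals its law under $Q_K$, converges to the Gaussian with mean $\langle g,a\phi_x\rangle=\langle q_*,\phi_x\rangle$ and covariance $k$. Every subsequence has a further subsequence with this limit, so the whole sequence converges. ∎
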